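# A Short Convergence Proof for the Zeroth-Order Proximal Stochastic Method ZO-PSVRG+

Claude

*Autonomous unpublished manuscript*

## Abstract

ZO-PSVRG+ minimizes a nonconvex finite sum plus a convex regularizer using only the values of the summands. Kazemi and Wang (2024) bounded the expected squared gradient mapping of its output for every minibatch size and epoch length. Like the first-order analyses before it, their proof compares each step of the method with an auxiliary step along the exact gradient. We give a proof without this comparison. Stationarity and gradient error are both measured at the point where a step ends. There the step supplies a subgradient of the objective, and a single subgradient inequality gives the whole descent estimate. This proves the theorem under the original assumptions, with larger admissible stepsizes, smaller constants and a stronger measure of stationarity. Short variations cover the random-direction estimator, the Polyak-Łojasiewicz condition and ZO-PSPIDER+.

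**Keywords:** Zeroth-order methods, Nonconvex optimization, Proximal methods, Variance reduction, Polyak-Łojasiewicz condition

## Introduction

We study the composite problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $h$ is convex and the $f_i$ are $L$-smooth, possibly nonconvex, and accessible only through their values. The SVRG estimator of Johnson and Zhang (2013) was combined with proximal steps by Xiao and Zhang (2014) and, for nonconvex problems, by Reddi et al (2016). Zeroth-order (ZO) versions, which replace gradients by finite differences, appear in Liu et al (2018), Huang et al (2019) and Ji et al (2019).

The main theorem of Kazemi and Wang (2024, Theorem 1) concerns ZO-PSVRG+, recalled below as Algorithm 1. Take $S$ epochs of length $m$, batch size $\mathcal B$, minibatch size $b$, smoothing parameter $\mu$ and stepsize $\eta=\min\{\frac1{8L},\frac{\sqrt b}{12mL}\}$. The theorem states that the output $\hat x$ satisfies

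$$\mathbb E\|g_\eta(\hat x)\|^2\le\frac{6\Delta}{\eta Sm}+\frac{12\,I(\mathcal B<n)\sigma^2}{\mathcal B}+21L^2d^2\mu^2.\tag{2}$$

Here $g_\eta$ is the gradient mapping, $\Delta$ is the initial optimality gap, $\sigma^2$ is a variance bound and $I(\cdot)$ is an indicator.

The proof of (2) adapts the first-order analysis of Li and Li (2018), which removed the Lyapunov function of Reddi et al (2016). Li and Li (2022) later shortened the first-order proof, and theirs is the simplest earlier analysis of nonconvex proximal SVRG that we know. The recent short account of Fareed and Lodhi (2026) treats strongly convex objectives.

These nonconvex analyses bound the gradient mapping at the point $x$ where a step starts. They therefore handle two successors of $x$: the one the algorithm computes and the one an exact gradient would give. Their descent arguments consist largely of relating the two. This suggests a question: *Can (2) be proved by following only the steps that the algorithm takes?* We show that it can. Table 1 compares the result and its proof with the original.

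## Main Contributions

1) We prove (2) from one inequality about a single proximal step (Lemma 6). The inequality holds for every search direction and every stepsize, and its proof takes three lines. The remaining work is to split the gradient error into four terms and sum over an epoch. No auxiliary iterate, Lyapunov function or tuned Young inequality is needed.

2) The conclusion (Theorem 1) is stronger than (2). It bounds the distance from zero to the subdifferential, which dominates the gradient mapping, and it improves all three terms.

3) The same inequality gives Theorems 3, 5, 7 and 9 of Kazemi and Wang (2024). These extensions are not needed for (2). Their other results on ZO-PSPIDER+ are not treated here.

The ingredients have a history. Reading off a subgradient at the new iterate is classical (Nesterov, 2013). The closest earlier argument is that of Xu et al (2019, proof of Theorem 2), who use the same subgradient and the same expansion of its squared norm. Because they allow nonconvex $h$, they lose the negative term of Lemma 6. They then need a second descent estimate, and their noise coefficient is at least $2/(\eta L)$, which is too large for (2). Gao et al (2024) also work at the new iterate, with separate lemmas for descent and stationarity. For $h=0$, Li et al (2021) use an analogue of Lemma 6 at the starting point of the step.

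The estimates in Lemma 7 are standard, as is absorbing the gradient error into the squared steps of an epoch (see, e.g., Wang et al, 2019). Our contribution is to observe that, for convex $h$, the computation at the new iterate is already a complete descent lemma. It is also sharp enough that crude error bounds suffice for (2).

**Table 1:** The two analyses of ZO-PSVRG+, with $\sigma_{\mathcal B}^2=I(\mathcal B<n)\sigma^2/\mathcal B$.

| | Kazemi and Wang (2024) | This paper |
|---|---|---|
| Stationarity measure | gradient mapping | $\operatorname{dist}(0,\partial F)$ |
| Stepsize | $\min\{\frac1{8L},\frac{\sqrt b}{12mL}\}$ | at most $\min\{\frac1{4L},\frac{\sqrt b}{4mL}\}$ |
| Bound | $\frac{6\Delta}{\eta Sm}+12\sigma_{\mathcal B}^2+21L^2d^2\mu^2$ | $\frac{2\Delta}{\eta Sm}+4\sigma_{\mathcal B}^2+9L^2d\mu^2$ |
| Descent estimate | two three-point inequalities, a perturbation lemma, Young's inequality | one subgradient inequality |
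| Distance to the snapshot | Young's inequality with time-dependent weights | Cauchy–Schwarz |

## Implications of the Proposed Analysis

A small gradient mapping does not imply a small subgradient. For $f=0$, $h(x)=|x|$ and $0<x\le\eta$, the gradient mapping is $x/\eta$, while the only subgradient is $1$. Theorem 1 shows that the point returned by ZO-PSVRG+ itself has a small subgradient in mean square. The algorithm is unchanged, so we report no experiments.

## Preliminaries

Throughout, $h$ is proper, closed and convex, $F^*=\inf F$ is finite, and $[n]=\{1,\dots,n\}$. For $\mu>0$, the coordinate estimator (CoordSGE) and the random estimator (RandSGE) are

$$\hat\nabla f_i(x)=\sum_{j=1}^d\frac{f_i(x+\mu e_j)-f_i(x-\mu e_j)}{2\mu}\,e_j,\qquad \hat\nabla_r f_i(x,u)=\frac{d\,(f_i(x+\mu u)-f_i(x))}{\mu}\,u,$$

where $e_1,\dots,e_d$ is the standard basis and $u$ is uniform on the unit sphere. We put $\hat\nabla f=\frac1n\sum_i\hat\nabla f_i$. The proximal operator and the gradient mapping are

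$$\operatorname{Prox}_{\eta h}(z)=\arg\min_y\Big(h(y)+\frac{\|y-z\|^2}{2\eta}\Big),\qquad g_\eta(x)=\frac{x-\operatorname{Prox}_{\eta h}(x-\eta\nabla f(x))}{\eta}.$$

We use the following textbook facts. The map $\operatorname{Prox}_{\eta h}$ is $1$-Lipschitz and is characterized by

$$y=\operatorname{Prox}_{\eta h}(z)\iff (z-y)/\eta\in\partial h(y)\tag{3}$$

(see Parikh and Boyd, 2014). A function $\varphi$ with $L$-Lipschitz gradient satisfies

$$|\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle|\le\tfrac L2\|x-y\|^2.\tag{4}$$

Write $\partial F(x)=\nabla f(x)+\partial h(x)$. Our measure of stationarity is

$$\rho(x)=\operatorname{dist}(0,\partial F(x)).$$

If $w\in\partial F(x)$, then $x=\operatorname{Prox}_{\eta h}(x-\eta\nabla f(x)+\eta w)$ by (3). The Lipschitz property gives $\|g_\eta(x)\|\le\|w\|$. This proves the known comparison (see Drusvyatskiy and Lewis, 2018)

$$\|g_\eta(x)\|\le\rho(x).\tag{5}$$

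## ZO Proximal Stochastic Method (ZO-PSVRG+)

**Algorithm 1** (ZO-PSVRG+; Kazemi and Wang, 2024)

1. Start from $\tilde x^0\in\operatorname{dom}h$.
2. For $s=1,\dots,S$:
   - Set $x_0^s=\tilde x^{s-1}$, draw a batch $I_{\mathcal B}$, and compute $\hat g^s=\frac1{\mathcal B}\sum_{i\in I_{\mathcal B}}\hat\nabla f_i(x_0^s)$.
   - For $t=1,\dots,m$, draw a minibatch $I_b$, form $\hat v_{t-1}^s$ by (6) or (7), and set $x_t^s=\operatorname{Prox}_{\eta h}(x_{t-1}^s-\eta\hat v_{t-1}^s)$.
   - Set $\tilde x^s=x_m^s$.
3. Return $\hat x=x_t^s$ for a uniformly random $(t,s)\in[m]\times[S]$.

The two search directions are

$$\hat v_{t-1}^s=\frac1b\sum_{i\in I_b}\big(\hat\nabla f_i(x_{t-1}^s)-\hat\nabla f_i(x_0^s)\big)+\hat g^s,\tag{6}$$

$$\hat v_{t-1}^s=\frac1b\sum_{i\in I_b}\big(\hat\nabla_r f_i(x_{t-1}^s,u_i)-\hat\nabla_r f_i(x_0^s,u_i)\big)+\hat g^s.\tag{7}$$

The samples $I_{\mathcal B}$ and $I_b$ have sizes $\mathcal B\le n$ and $b$. Each is drawn uniformly from $[n]$, with or without replacement, independently of the past. When $\mathcal B=n$, the batch is all of $[n]$. In (7), each draw receives a fresh independent direction $u_i$.

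## Convergence Analysis for ZO-PSVRG+

The assumptions are those under which (2) was stated.

**Assumption 1** Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2** For every $x\in\mathbb R^d$, $\ \frac1n\sum_{i=1}^n\|\hat\nabla f_i(x)-\hat\nabla f(x)\|^2\le\sigma^2$.

We write $\Delta=F(\tilde x^0)-F^*$ and $\sigma_{\mathcal B}^2=I(\mathcal B<n)\sigma^2/\mathcal B$. All proofs are in the Supplemental Materials below.

**Theorem 1** *Under Assumptions 1 and 2, run Algorithm 1 with (6) and $0<\eta\le\min\{\frac1{4L},\frac{\sqrt b}{4mL}\}$. Then*

$$\mathbb E\|g_\eta(\hat x)\|^2\le\mathbb E\,\rho(\hat x)^2\le\frac{2\Delta}{\eta Sm}+4\sigma_{\mathcal B}^2+9L^2d\mu^2.$$

*In particular, (2) holds.*

**Corollary 2** *In Theorem 1, let $\epsilon>0$ and choose*

$$\mathcal B=\min\{\lceil12\sigma^2/\epsilon\rceil,n\},\qquad \mu\le\frac{\sqrt\epsilon}{6L\sqrt d},\qquad S=\Big\lfloor\frac{6\Delta}{\eta m\epsilon}\Big\rfloor+1.$$

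*Then $\mathbb E\rho(\hat x)^2\le\epsilon$. The method makes $T=Sm\le m+\frac{6\Delta}{\eta\epsilon}$ proximal calls and at most $2dT(\mathcal B/m+2b)$ function queries. For $m=\lfloor\sqrt b\rfloor$ one may take $\eta=\frac1{4L}$.*

**Remark 1** Algorithm 1 samples its output from the points $x_t^s$, as printed in Kazemi and Wang (2024). The last step of their proof samples from the points $x_{t-1}^s$ instead. For that rule, our bound on $\mathbb E\|g_\eta(\hat x)\|^2$ holds with $5\Delta$ in place of $2\Delta$. Thus (2) follows under either reading.

## Analysis for ZO-PSVRG+ (RandSGE)

Random directions multiply the bound on the minibatch variance by $d$. A smaller stepsize compensates for this.

**Theorem 3** *Under Assumptions 1 and 2, run Algorithm 1 with (7) and $0<\eta\le\min\{\frac1{4L},\frac{\sqrt b}{4mL\sqrt d}\}$. Then*

$$\mathbb E\,\rho(\hat x)^2\le\frac{2\Delta}{\eta Sm}+4\sigma_{\mathcal B}^2+9L^2d^2\mu^2.$$

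By (5), this contains Theorem 3 of Kazemi and Wang (2024).

## Convergence Under PL Condition

We use the composite Polyak-Łojasiewicz (PL) condition of Li and Li (2018): for some $\lambda>0$ and all $x\in\operatorname{dom}h$,

$$\|g_\eta(x)\|^2\ge2\lambda(F(x)-F^*).\tag{8}$$

**Theorem 4** *Assume (8) and Assumptions 1 and 2. Put $\omega=1$ if Algorithm 1 uses (6), and $\omega=d$ if it uses (7). If $0<\eta\le\min\{\frac1{4L},\frac{\sqrt b}{6mL\sqrt\omega},\frac3{2m\lambda}\}$, then*

$$\mathbb E[F(\tilde x^S)-F^*]\le(1+\lambda\eta)^{-Sm}\Delta+\frac{4\sigma_{\mathcal B}^2+9\omega L^2d\mu^2}{2\lambda}.$$

Theorems 5 and 7 of Kazemi and Wang (2024) assume $\gamma=1-(2m+1)\lambda\eta/3>0$ and $\eta\le\min\{\frac1{8L},\frac{\sqrt{\gamma b}}{12mL\sqrt\omega}\}$. These conditions imply ours. They also give $\lambda\eta<1$, so $(1+\lambda\eta)^{-1}$ is at most their contraction factor $1-\lambda\eta/3$. Both theorems follow.

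## Convergence Analysis for ZO-PSPIDER+

ZO-PSPIDER+ uses the recursive estimator of Nguyen et al (2017) and Fang et al (2018). An epoch now has $m+1$ proximal steps and ends at $\tilde x^s=x_{m+1}^s$. Its directions are $\hat v_0^s=\hat g^s$ and

$$\hat v_t^s=\hat v_{t-1}^s+\frac1b\sum_{i\in I_b}\big(\hat\nabla f_i(x_t^s)-\hat\nabla f_i(x_{t-1}^s)\big),\qquad t\in[m].$$

The output rule is that of Algorithm 1.

**Theorem 5** *Under Assumptions 1 and 2, run ZO-PSPIDER+ with $0<\eta\le\min\{\frac1{4L},\frac{\sqrt b}{4L\sqrt m}\}$. Then*

$$\mathbb E\,\rho(\hat x)^2\le\frac{2\Delta}{\eta Sm}+6\sigma_{\mathcal B}^2+14mL^2d\mu^2.$$

By (5), this contains Theorem 9 of Kazemi and Wang (2024).

## Conclusion

At the end of a proximal step, the scaled step minus the gradient error is a subgradient of the objective. Its squared norm is bounded by three terms: the decrease of the objective, the squared error, and a negative multiple of the squared step. The first term telescopes. Over an epoch, the third absorbs the second, apart from the batch noise and the finite-difference bias. This proves the convergence theorem for ZO-PSVRG+.

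## Supplemental Materials

**Lemma 6** *Let $x\in\operatorname{dom}h$, $v\in\mathbb R^d$, $\eta>0$ and $y=\operatorname{Prox}_{\eta h}(x-\eta v)$. Put $G=(x-y)/\eta$ and $\xi=v-\nabla f(y)$. Then*

$$\rho(y)^2\le\frac2\eta\big(F(x)-F(y)\big)+\|\xi\|^2-(1-\eta L)\|G\|^2.$$

*Proof* By (3), $G-v\in\partial h(y)$, so $w=G-\xi$ lies in $\partial F(y)$. Convexity of $h$ and (4), both applied at $y$, give

$$F(x)\ge F(y)+\eta\langle w,G\rangle-\tfrac L2\eta^2\|G\|^2.$$

Substitute $2\langle w,G\rangle=\|w\|^2+\|G\|^2-\|\xi\|^2$ and use $\rho(y)\le\|w\|$. □

The next lemma records two standard estimates.

**Lemma 7** *(a) For all $i$ and $x$, $\ \|\hat\nabla f_i(x)-\nabla f_i(x)\|\le\delta:=L\mu\sqrt d/2$.*

*(b) Let $z_1,\dots,z_n$ have mean $\bar z$ and variance $V=\frac1n\sum_i\|z_i-\bar z\|^2$. A uniform sample $J$ of size $k$, with or without replacement, satisfies*

$$\mathbb E\Big\|\frac1k\sum_{i\in J}z_i-\bar z\Big\|^2\le\frac Vk\le\frac1k\max_i\|z_i\|^2.$$

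*Proof* (a) By (4), each coordinate of the difference has absolute value at most $L\mu/2$.

(b) Expand $\mathbb E\|\sum_{i\in J}(z_i-\bar z)\|^2$. Each diagonal term equals $V=\frac1n\sum_i\|z_i\|^2-\|\bar z\|^2$. Each cross term equals $0$ with replacement and $-V/(n-1)$ without. □

### Proof of Theorem 1

*Proof* Fix an epoch and drop the superscript $s$. Put

$$G_t=\frac{x_{t-1}-x_t}{\eta},\qquad D_t=\mathbb E\|G_t\|^2,\qquad \xi_t=\hat v_{t-1}-\nabla f(x_t),\qquad N=4\sigma_{\mathcal B}^2+9L^2d\mu^2.$$

At step $t$, let $a_i=\nabla f_i(x_{t-1})-\nabla f_i(x_0)$, and let $\bar a$ be the mean of $a_1,\dots,a_n$. Assumption 1 and the Cauchy–Schwarz inequality give $\|a_i\|^2\le\eta^2L^2m\sum_{j<t}\|G_j\|^2$. By (6),

$$\xi_t=\big(\nabla f(x_{t-1})-\nabla f(x_t)\big)+\Big(\frac1b\sum_{i\in I_b}a_i-\bar a\Big)+\big(\hat g-\hat\nabla f(x_0)\big)+r,\tag{9}$$

where, with $\beta_i=\hat\nabla f_i-\nabla f_i$,

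$$r=\frac1b\sum_{i\in I_b}\big(\beta_i(x_{t-1})-\beta_i(x_0)\big)+\frac1n\sum_{i=1}^n\beta_i(x_0).$$

The first term of (9) has norm at most $\eta L\|G_t\|$. Lemma 7(b), applied conditionally on the past of each sample, bounds the second term and, with Assumption 2, the third. The third vanishes if $\mathcal B=n$. Lemma 7(a) gives $\|r\|\le3\delta$. The squared norm of a sum of four vectors is at most four times the sum of their squared norms, so

$$\mathbb E\|\xi_t\|^2\le4\eta^2L^2D_t+\frac{4\eta^2L^2m}{b}\sum_{j<t}D_j+N.\tag{10}$$

The stepsize condition gives $4\eta^2L^2(1+m^2/b)\le\frac12\le1-\eta L$. Summing (10) therefore yields

$$\sum_{t=1}^m\mathbb E\|\xi_t\|^2\le(1-\eta L)\sum_{t=1}^mD_t+mN.$$

Now sum Lemma 6 over the $m$ steps and take expectations. The $D_t$ cancel, leaving

$$\sum_{t=1}^m\mathbb E\,\rho(x_t^s)^2\le\frac2\eta\,\mathbb E\big[F(\tilde x^{s-1})-F(\tilde x^s)\big]+mN.$$

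Sum over $s$, use $F(\tilde x^S)\ge F^*$, divide by $Sm$ and apply (5). □

This completes the proof of the main theorem. The remaining proofs concern its consequences and variants, and they keep the notation $G_t$, $D_t$, $\xi_t$.

### Proof of Corollary 2

*Proof* Each of the three terms in Theorem 1 is at most $\epsilon/3$. An epoch evaluates CoordSGE at most $\mathcal B+2mb$ times, and each evaluation costs $2d$ queries. □

### Proof of Remark 1

*Proof* Shifting the index removes the last iterate from the average and adds $\tilde x^0$. Apply Lemma 6 with $x=\tilde x^0$ and $v=\nabla f(x)$. Then $G=g_\eta(\tilde x^0)$ and $\|\xi\|\le\eta L\|G\|$, so

$$(1-\eta L-\eta^2L^2)\|G\|^2\le2\Delta/\eta.$$

Since $\eta L\le\frac14$, the added point contributes at most $3\Delta/(\eta Sm)$ to the average. □

### Proof of Theorem 3

*Proof* By (4), $\|\hat\nabla_rf_i(x,u)-d\,uu^\top\nabla f_i(x)\|\le dL\mu/2$. Hence (9) holds with $d\,u_iu_i^\top a_i$ in place of $a_i$ in the minibatch sum, and with a remainder of norm at most $dL\mu+\delta\le3dL\mu/2$.

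Since $\mathbb E[d\,uu^\top]$ is the identity matrix, $d\,uu^\top a_i$ has mean $a_i$ and second moment $d\|a_i\|^2$. In the expansion proving Lemma 7(b), the cross terms are therefore unchanged, and each diagonal term is at most $d\max_i\|a_i\|^2$.

So (10) holds with $b/d$ in place of $b$ and with $N=4\sigma_{\mathcal B}^2+9L^2d^2\mu^2$. The rest of the proof of Theorem 1 applies as written. □

### Proof of Theorem 4

*Proof* Fix an epoch and put

$$N=4\sigma_{\mathcal B}^2+9\omega L^2d\mu^2,\qquad q=1+\lambda\eta,\qquad A_t=\mathbb E[F(x_t)-F^*]-\frac N{2\lambda}.$$

By (5) and (8), $\rho(x_t)^2\ge2\lambda(F(x_t)-F^*)$. Insert this and (10), with $b/\omega$ in place of $b$, into Lemma 6. The stepsize condition then gives

$$qA_t\le A_{t-1}+\frac\eta2\Big(\frac1{9m}\sum_{j<t}D_j-\frac12D_t\Big).$$

Multiply by $q^{t-1}$ and sum over $t\in[m]$. These weights lie between $1$ and $e^{m\lambda\eta}\le e^{3/2}<\frac92$, so every $D_j$ has a nonpositive total coefficient. Hence $A_m\le q^{-m}A_0$, and iterating over the epochs proves the claim. □

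### Proof of Theorem 5

*Proof* Within an epoch, $M_t=\hat v_t-\hat\nabla f(x_t)$ is a martingale with $\mathbb E\|M_0\|^2\le\sigma_{\mathcal B}^2$. Its $j$-th increment is the centered minibatch average of the vectors $\hat\nabla f_i(x_j)-\hat\nabla f_i(x_{j-1})$. By Lemma 7(a), these have norm at most $\eta L\|G_j\|+2\delta$. Orthogonality of the increments and Lemma 7(b) give

$$\mathbb E\|M_{t-1}\|^2\le\sigma_{\mathcal B}^2+\frac1b\sum_{j<t}\big(2\eta^2L^2D_j+8\delta^2\big).$$

Since $\|\xi_t\|\le\|M_{t-1}\|+\delta+\eta L\|G_t\|$, for $t\in[m+1]$ we obtain

$$\mathbb E\|\xi_t\|^2\le3\eta^2L^2D_t+\frac{6\eta^2L^2}b\sum_{j<t}D_j+N',\qquad N'=3\sigma_{\mathcal B}^2+27m\delta^2.$$

Each $D_j$ occurs in at most $m$ of the inner sums, and $3\eta^2L^2+6\eta^2L^2m/b\le\frac9{16}\le1-\eta L$. Summing Lemma 6 over all steps therefore gives

$$\sum_{s=1}^S\sum_{t=1}^{m+1}\mathbb E\,\rho(x_t^s)^2\le\frac{2\Delta}\eta+S(m+1)N'.$$

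Discard the terms with $t=m+1$ and divide by $Sm$. The claim follows from $m+1\le2m$ and $54\delta^2\le14L^2d\mu^2$. □
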